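\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{The limits of finding a sparse geometric community\\ in a scale-free random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sparse geometric community proposed by Bet, Michielan and Stegehuis. In an inhomogeneous random graph on $n$ vertices, $k$ unknown vertices, $1\ll k\ll n$, are placed on a torus of fixed dimension and joined by a geometric rule that is scaled by $n$ rather than by $k$. We take the weights to be observed and i.i.d.\ Pareto with exponent $\tau\in(2,3)$. For $\tau\ge7/3$ the detection threshold is $k\asymp n^{2/3}$. For $\tau<7/3$ there is a sharp threshold at $k=c\,n^{(\tau-1)/2}\log n$, with $c$ given by a variational formula. In particular, no test works throughout the range $k\gg\sqrt n$ stated by those authors. We also address their question on identification. The critical weight is $t_*=(n/k)^{\min\{2,1/(3-\tau)\}}$, divided by $\log(n/k)$ if $\tau=5/2$. Consider the community vertices of weight at least $t$, and suppose that their expected number diverges. If $t\ll t_*$, no estimator asymptotically beats the empty set. If $t\gg t_*$, a polynomial-time estimator has vanishing risk, provided that $k\ge n^{(\tau-1)/2+\eta}$ for some $\eta>0$ when $\tau\le5/2$.
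\end{abstract}

\section{Introduction}
Observed networks often have very uneven degrees, and they often contain groups whose members are linked because they are close in some latent space. The inhomogeneous random graph (IRG) \cite{CL} is a standard model for the first feature. The geometric inhomogeneous random graph (GIRG) \cite{BKL} adds a latent space to it. Planting a small GIRG in a large IRG therefore gives a natural benchmark for methods that look for such groups.

Bet, Michielan and Stegehuis \cite{BMS} introduced this benchmark in two versions. In the \emph{localized} version, the connection rule inside the community is scaled by the community size $k$. They show that a weighted triangle count then detects the community whenever $k\to\infty$, and that a local count identifies its vertices of weight much larger than $(n\log n/k)^{1/\tau}$. In the \emph{sparse} version, the rule is scaled by the graph size $n$, so the community looks like $k$ vertices sampled from a GIRG on $n$ vertices. In \cite[Section 4]{BMS} it is stated, without proof, that the detection methods extend to this version when $k\gg\sqrt n$. The thresholds for identification are left open there.

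In this paper we determine how far the results of \cite{BMS} can be extended to sparse communities, by any method. A typical member of a sparse community has no neighbor in it, so the evidence comes from rare coincidences among light vertices or from a few heavy ones. Which of these prevails depends on the power-law exponent $\tau$, and the changeover differs for the two tasks. For observed i.i.d.\ Pareto weights, fixed dimension and $1\ll k\ll n$, we prove the following.
\begin{itemize}
\item We find the detection threshold for every $\tau\in(2,3)$. It has order $n^{2/3}$ if $\tau\ge7/3$. If $\tau<7/3$ it is sharp and equals $c\,n^{(\tau-1)/2}\log n$, and we identify $c$. Both are polynomially larger than $\sqrt n$, so the statement in \cite{BMS} cannot hold for any test.
\item We show that the whole graph asymptotically carries no information about the membership of a vertex whose weight is much smaller than both $\sqrt n$ and an explicit level $t_*$. This level is $(n/k)^{1/(3-\tau)}$ for $\tau<5/2$ and $(n/k)^2$ for $\tau>5/2$.
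\item We give a polynomial-time estimator that identifies almost all community vertices above any weight $t\gg t_*$, as long as their expected number diverges. For $\tau\le5/2$ this needs $k\ge n^{(\tau-1)/2+\eta}$ for some fixed $\eta>0$.
\item The main tool for the identification lower bound is a reflection inequality. It bounds the cost, in total variation, of making one edge of a geometric graph independent of the others, by the probability that this edge lies on a cycle of an auxiliary graph. It does not need the dimension to be large.
\end{itemize}

\subsection{Related literature}
We know of no earlier lower bound for the sparse model. For communities with independent edges, Arias-Castro and Verzelen \cite{AV,VA} studied detection boundaries in Erd\H os--R\'enyi graphs. We use their truncated second moment method, including the idea from \cite{VA} of truncating to forests. Bogerd, Castro, van der Hofstad and Verzelen \cite{BCHV} treat inhomogeneous graphs and express the boundary through a most informative subgraph. Our variational constant is a geometric analogue of theirs. Their lower bound needs independent edges, vanishing edge probabilities and a community of size $O(n^{1/2-\delta})$. None of these conditions holds at our sharp threshold.

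Tests for latent geometry in a whole graph are studied in \cite{BDER,LMSY,DMSWX}, and \cite{BBCH} plants a non-geometric set in a geometric graph. Closest to our setting, Bok, Li and Yu \cite{BLY} and Silber, Oren-Loberman and Huleihel \cite{SOH} plant a spherical geometric graph in an Erd\H os--R\'enyi graph. Their models are homogeneous, and their lower bounds need a dimension that grows with $n$. The regime of vanishing average degree inside the community, which is ours, is set aside in \cite[Remark 2.7]{BLY}.

The values $7/3$ and $5/2$ are known transition points for statistics of geometric graphs without planting. The first governs the number of triangles \cite{MS,MLS}, and the second the clustering function \cite{HHM}. Here they are shown to govern all tests and all estimators. The map behind our reflection inequality is the pivot cluster move of Dress and Krauth \cite{DK}, in the form for soft interactions due to Liu and Luijten \cite{LL}. It was devised for Monte Carlo sampling. A different coupling of geometric and independent edges, which flips one latent vector at a time, appears in \cite{BB}.

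\subsection{Structure of the paper}
Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses them. The proofs for detection are in Section~\ref{sec:detect} and those for identification in Section~\ref{sec:identify}. Appendix~\ref{app} collects three elementary lemmas.

\paragraph{Notation.}
Limits are taken as $n\to\infty$, and w.h.p.\ means with probability tending to one. We write $a\ll b$ for $a=o(b)$, and $\TV$ for total variation distance. The letters $c,C$ denote positive constants that may change from line to line and depend only on fixed parameters. A sum over $ij\subset J$ runs over the unordered pairs of distinct elements of $J$. Throughout,
\[
\eps=\frac kn,\qquad \beta=\frac{3-\tau}2,\qquad \lambda=\frac{k}{n^{(\tau-1)/2}}=\eps n^{\beta}.
\]

\section{Model}\label{sec:model}
Fix $\tau\in(2,3)$, an integer $d\ge1$ and $\gamma\in(1,\infty]$. Let $k\to\infty$ with $k=o(n)$. The graph $G$ has vertex set $[n]$ and edge indicators $G_{ij}$. The weights $w_1,\dots,w_n$ are independent copies of a variable $W$ with $\PP(W>u)=u^{1-\tau}$ for $u\ge1$. Put $\mu=\E W=(\tau-1)/(\tau-2)$.

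\paragraph{Null model.}
Under $H_0$, given the weights, the edges are independent with probabilities
\[
q_{ij}=\min\Big(\frac{w_iw_j}{\mu n},1\Big).
\]

\paragraph{Alternative model.}
Under $H_1$, the community $S$ is a uniformly random $k$-subset of $[n]$, independent of the weights. Each $i\in S$ receives an independent uniform position $x_i$ on the torus $\T^d=\mathbb R^d/\mathbb Z^d$, which carries the maximum norm. Given these data, the edges are independent. A pair $ij\subset S$ is an edge with probability $g_{ij}(x_i-x_j)$, where
\begin{equation}\label{eq:g}
g_{ij}(x)=\min\Big(\frac{w_iw_j}{\mu n\|x\|^d},1\Big)^{\gamma}.
\end{equation}
This is the sparse rule of \cite[Section 4]{BMS}. For $\gamma=\infty$ it is the indicator of $\|x\|^d\le w_iw_j/(\mu n)$. Every other pair is an edge with probability $q_{ij}$. We write $H=G[S]$ for the community graph and $\bar g_{ij}=\int g_{ij}(x)\,\dd x$.

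\paragraph{Sources of randomness.}
Tests and estimators see the graph and the weights, and may use $k,\tau,d,\gamma$. They do not see $S$ or the positions. In \cite{BMS} the weights are deterministic with a power-law profile, and our i.i.d.\ weights are the usual random instance of this. The laws $P_0$ and $P_1$ under the two hypotheses include the randomness of the weights.

\paragraph{Correction factor.}
The localized model of \cite{BMS} carries a factor that keeps expected degrees asymptotically unchanged. None is needed here. By Lemma~\ref{lem:basic}(i), joining $S$ changes the expected degree of a vertex of weight $w$ by only $O(\eps w)$.

\section{Main results}\label{sec:results}

\subsection{Detection}
The risk of a test $\psi$ is $P_0(\psi=1)+P_1(\psi=0)$. A sequence of tests is \emph{asymptotically powerful} if its risk tends to $0$. We say that \emph{detection is impossible} if $\TV(P_0,P_1)\to0$, so that the risk of every sequence of tests tends to $1$.

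To state the sharp constant, describe a community vertex by the point $z_i=(x_i,y_i)$, where $y_i=w_i/\sqrt n$. On $\{y\ge n^{-1/2}\}$ these points have intensity $\lambda\nu$, where
\[
\nu(\dd x,\dd y)=(\tau-1)y^{-\tau}\,\dd x\,\dd y\qquad\text{on }\T^d\times(0,\infty).
\]
For two points $z,z'$, the two connection probabilities become $q=\min(yy'/\mu,1)$ and $g=\min(yy'/(\mu\|x-x'\|^d),1)^\gamma$. Define
\begin{equation}\label{eq:rho}
D(z,z')=g\log\frac gq+(1-g)\log\frac{1-g}{1-q},\qquad
\rho=\sup_{0<\nu(A)<\infty}\frac1{2\nu(A)}\iint_{A\times A}D\,\dd\nu\,\dd\nu ,
\end{equation}
where a term with zero prefactor is zero. Thus $\lambda\rho$ measures the largest amount of information per vertex in a part of the community. The constant $\rho$ depends only on $\tau,d,\gamma$, and $0<\rho<\infty$ by Lemma~\ref{lem:phi}.

\begin{thm}\label{thm:detect}
Fix $\eta\in(0,1)$.
\begin{enumerate}[(i)]
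\item Let $\tau<7/3$, and put
\[
k_c=\frac{3-\tau}{2\rho}\,n^{(\tau-1)/2}\log n .
\]
If $k\le(1-\eta)k_c$, detection is impossible. If $k\ge(1+\eta)k_c$, there is an asymptotically powerful test.
\item Let $\tau\ge7/3$. If $k\ll n^{2/3}$, detection is impossible.
\item For every $\tau\in(2,3)$, if $k\gg n^{2/3}$ or $k\ge n^{(\tau-1)/2+\eta}$, there is an asymptotically powerful test that runs in polynomial time.
\end{enumerate}
\end{thm}

\subsection{Identification}
We now work under $H_1$. The critical weight is
\begin{equation}\label{eq:tstar}
t_*=\begin{cases}(n/k)^{1/(3-\tau)},&\tau<5/2,\\ (n/k)^2/\log(n/k),&\tau=5/2,\\ (n/k)^2,&\tau>5/2.\end{cases}
\end{equation}
Our first result concerns a single vertex $a$. Let $P^+_w$ be the law of the weights and the graph given $w_a=w$ and $a\in S$. Let $P^-_w$ be their law given $w_a=w$ and $a\notin S$.

\begin{thm}\label{thm:vertex}
There is a constant $C$ such that, for all large $n$ and all $w\ge1$,
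\[
\TV(P_w^+,P_w^-)\le C\Big(\sqrt{\frac{w}{t_*}}+\frac{w}{\sqrt n}\Big).
\]
\end{thm}

For $B\subset[n]$ and $t\ge1$, let $B^t=\{a\in B:w_a\ge t\}$. Put $N_t=\E|S^t|=kt^{1-\tau}$. The risk of an estimator $\hat S$ above weight $t$ is
\[
R_t(\hat S)=\frac{\E|\hat S^t\,\triangle\, S^t|}{2N_t}.
\]
This is the risk used in \cite{BMS}, with $|S^t|$ in the denominator replaced by its mean. The empty set has risk $1/2$.

\begin{thm}\label{thm:identify}
Let $t=t(n)\ge1$ satisfy $N_t\to\infty$.
\begin{enumerate}[(i)]
\item If $t\ll t_*$, every estimator has $R_t(\hat S)\ge1/2-o(1)$. Moreover, every estimator with $\E|\hat S^t|=O(N_t)$ has $\E|\hat S^t\cap S|=o(N_t)$.
\item Let $t\gg t_*$. If $\tau\le5/2$, assume also that $k\ge n^{(\tau-1)/2+\eta}$ for a fixed $\eta>0$. Then there is a polynomial-time estimator with $R_t(\hat S)\to0$, and w.h.p.\ $\hat S\subset S$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
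Let $k=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$, and put
\[
\alpha_{\rm det}=\min\Big\{\frac{\tau-1}2,\frac23\Big\},\qquad
\alpha_{\rm id}=\min\Big\{\frac{\tau-1}2,\frac{2\tau-2}{2\tau-1}\Big\}.
\]
Detection is impossible for $\alpha<\alpha_{\rm det}$, and possible in polynomial time for $\alpha>\alpha_{\rm det}$. If $\alpha<\alpha_{\rm id}$, then $R_t\ge1/2-o(1)$ for every estimator and every $t$ with $N_t\to\infty$. If $\alpha>\alpha_{\rm id}$, then $R_t\to0$ is achievable for some such $t$.
\end{cor}
\begin{proof}
The claims on detection follow from Theorem~\ref{thm:detect}. We have $N_t\to\infty$ exactly when $t\ll n^{\alpha/(\tau-1)}$, and $t_*=n^{(1-\alpha)\min\{2,1/(3-\tau)\}+o(1)}$. These two exponents cross at $\alpha=\alpha_{\rm id}$. Now apply Theorem~\ref{thm:identify}, noting that $\alpha_{\rm id}=(\tau-1)/2$ for $\tau\le5/2$.
\end{proof}

For $\tau>7/3$ we have $\alpha_{\rm det}<\alpha_{\rm id}$. Between these exponents the community can be detected, but its heavy vertices cannot be identified.

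\section{Discussion}\label{sec:discussion}
\paragraph{The two transitions.}
The following heuristic guides the proofs. The community has about $(k^3/n^2)u^{7-3\tau}$ triangles whose weights are all of order $u$. As $k$ grows, the first cycles therefore appear among the lightest vertices if $\tau>7/3$, and among the heaviest if $\tau<7/3$. Similarly, a community vertex of weight $w$ lies in about $\eps^2wu^{5-2\tau}$ community triangles whose other weights have order $u\le w$. Summing over dyadic $u$, this number reaches order one when $w$ has order $t_*$.

\paragraph{Weighted triangles.}
The test of \cite{BMS} sums $1/(w_aw_bw_c)$ over all triangles and compares the sum with a diverging threshold. By Lemma~\ref{lem:basic}, a triple inside $S$ is a triangle with probability at most $Cw_aw_bw_c^2/n^2$, and any other triple with probability at most $C(w_aw_bw_c)^2/n^3$. The statistic thus has mean $O(1+k^3/n^2)$ under $H_1$, and the test has vanishing power for $k=O(n^{2/3})$. For $\tau<7/3$ it misses the threshold by a polynomial factor.

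\paragraph{Computational complexity.}
The scan test that attains $k_c$ is not efficient. The efficient tests search for cliques, and the clique size grows as $\eta$ decreases. We do not know whether polynomial time suffices when $k=n^{(\tau-1)/2+o(1)}$.

\paragraph{The remaining window.}
For $\tau\le5/2$ and $k=n^{(\tau-1)/2+o(1)}$, our lower bound on the identifiable weight holds, but we do not prove a matching upper bound. In this window $t_*=n^{1/2+o(1)}$, and cliques of the background graph start to interfere.

\section{Detection: proofs}\label{sec:detect}
We first analyze the tests, and then prove the lower bounds. Write $M_s(u)=\E[W^s;W\le u]$. We often use
\begin{equation}\label{eq:moments}
\E[W;W>u]=\mu u^{2-\tau},\qquad M_s(u)\le\frac{\tau-1}{s+1-\tau}\,u^{s+1-\tau}\quad(s>\tau-1).
\end{equation}
For $ij\subset S$, let $\ell_{ij}$ be the log-likelihood ratio of $G_{ij}$ given the weights and positions. With $g=g_{ij}(x_i-x_j)$, it equals $\log(g/q_{ij})$ if $G_{ij}=1$, and $\log((1-g)/(1-q_{ij}))$ otherwise. Its conditional mean under $H_1$ is $D(z_i,z_j)$. Since $g=1$ whenever $q_{ij}\ge1/2$,
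\begin{equation}\label{eq:ell}
\ell_{ij}\le 2q_{ij}\ \text{ if }G_{ij}=0,\qquad\text{and always}\quad \ell_{ij}\le G_{ij}\log(1/q_{ij})+2q_{ij}.
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\varphi(y)=\int_{y'\ge y}\big(g\log(1/q)+2q\big)\,\nu(\dd z')$ is bounded and tends to $0$ as $y\to0$. Moreover, $0<\rho<\infty$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(i), the average of $g$ over $x'$ is at most $Cq$. For $y\le1$ this gives
\[
\varphi(y)\le C\log(e/y)\int_y^\infty yy'\,(y')^{-\tau}\,\dd y'\le Cy^{3-\tau}\log(e/y).
\]
For $y\ge1$ the integrand is bounded and the domain has measure at most $1$. Since $D\le g\log(1/q)+2q$ and $D$ is symmetric, $\frac12\iint_{A\times A}D\le\nu(A)\sup\varphi$. Finally, $D\ge0$ and $D$ is positive on a set of positive measure.
\end{proof}

\subsection{The tests}
\begin{proof}[Proof of Theorem~\ref{thm:detect}(iii)]
Let $k\gg n^{2/3}$, and count the triangles with all weights in $[1,2)$. Under $H_0$ the mean is $O(1)$. Under $H_1$, apply Lemma~\ref{lem:cells} with $r=3$ to $cn$ disjoint $1$-cells. W.h.p.\ the count is at least $cn\eps^3=ck^3/n^2$. So we may reject when it exceeds $(k^3/n^2)^{1/2}$.

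Now let $\lambda\ge n^\eta$, and put $u=\eps^{-1/(3-\tau)}$. Then $u^2/n=\lambda^{-2/(3-\tau)}\le n^{-2\eta}$. Fix $r>1+1/\eta$, and reject if there is an $r$-clique with all weights in $[u,2u)$. Under $H_0$ this has probability at most $n^r(Cn^{-2\eta})^{r(r-1)/2}\to0$. Under $H_1$ such a clique exists w.h.p., by Lemma~\ref{lem:cells} applied to $cn/u^2\to\infty$ disjoint $u$-cells.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:detect}(i)]
Here $\rho\lambda\ge(1+\eta)\beta\log n$. Choose $\delta>0$ with $(\rho-\delta)(1+\eta)\beta/\rho>\beta+\delta$. By monotone convergence, there are $y_0>0$ and $A\subset\{y\ge y_0\}$ with $\iint_{A\times A}D>2(\rho-\delta)\nu(A)$.

Put $f(\theta;z,z')=\theta g-\log(1-q+qe^\theta)$. This function is $1$-Lipschitz in $\theta$. Its maximum over $|\theta|\le M$ is nonnegative and increases to $D(z,z')$ as $M\to\infty$. Take $M$ large, and approximate the maximizer in $L^1(A\times A)$ by a symmetric step function. We obtain a finite partition $(A_p)$ of $A$ and a symmetric real matrix $(\theta_{pp'})$, neither depending on $n$, such that
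\begin{equation}\label{eq:step}
\sum_{p,p'}\iint_{A_p\times A_{p'}}f(\theta_{pp'};z,z')\,\dd\nu\,\dd\nu>2(\rho-\delta)\nu(A).
\end{equation}
The test rejects if some nonempty set $J$ of vertices of weight at least $y_0\sqrt n$ has a labeling $(p_i)_{i\in J}$ with
\[
\Sigma:=\sum_{ij\subset J}\Big(\theta_{p_ip_j}G_{ij}-\log\big(1-q_{ij}+q_{ij}e^{\theta_{p_ip_j}}\big)\Big)\ge(\beta+\delta)|J|\log n .
\]
Under $H_0$, $e^\Sigma$ has mean $1$ given the weights. The expected number of labeled candidate sets of size $h$ is at most $(Cn^\beta)^h$. By Markov's inequality, the test rejects with probability at most $\sum_{h\ge1}(Cn^{-\delta})^h\to0$.

Under $H_1$, take $J=\{i\in S:z_i\in A\}$, and label $i$ by the part that contains $z_i$. Then $|J|/(\lambda\nu(A))\to1$ in probability. Given $J$, its points are i.i.d.\ with law proportional to $\nu$ on $A$. By \eqref{eq:step}, $\Sigma$ has conditional mean at least $|J|(|J|-1)(\rho-\delta)/\nu(A)$. Its terms are bounded, and terms on disjoint pairs are independent, so its conditional variance is $O(|J|^3)$. Hence w.h.p.\ $\Sigma\ge(\rho-\delta-o(1))\lambda|J|$, and the test rejects.
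\end{proof}

\subsection{A truncated second moment}
Fix a level $v$. A vertex is a \emph{hub} if its weight exceeds $v$, and is \emph{light} otherwise. A pair is \emph{light} if it has at least one light endpoint. For a set $F$ of pairs in $S$, put
\[
q(F)=\prod_{e\in F}q_e,\qquad \pi(F)=\PP(F\subset H\mid S,\text{weights}).
\]
Let $\mathcal F$ be a class of graphs closed under taking subgraphs, let $\chi\ge0$, and let $\mathcal W$ be an event determined by $S$ and the weights. Let $\mathcal E$ be the intersection of $\mathcal W$ with the following two events:
\begin{enumerate}[(a)]
\item the light edges of $H$ form a graph in $\mathcal F$;
\item $\sum_{ij\subset J}\ell_{ij}\le\chi|J|$ for every set $J\subset S$ of hubs.
\end{enumerate}
Let $S'$ be an independent copy of $S$, and put $I=S\cap S'$. Let $h$ be the number of hubs in $I$, and let $Q$ be the sum of $q_e$ over the light pairs $e$ in $I$.

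\begin{lemma}\label{lem:second}
Detection is impossible if $P_1(\mathcal E)\to1$ and
\begin{equation}\label{eq:second}
\E\Big[\one_{\mathcal W}\,e^{\chi h+2Q}\sum_{F}\frac{\pi(F)^2}{q(F)}\Big]\le1+o(1),
\end{equation}
where the sum is over the sets $F\in\mathcal F$ of light pairs in $I$, including the empty set.
\end{lemma}
\begin{proof}
For $B\subset S$, put $L_{B,x}=\exp(\sum_{ij\subset B}\ell_{ij})$. The likelihood ratio $L=\dd P_1/\dd P_0$ is the average of $L_{S,x}$ over $(S,x)$. Let $\tilde L\le L$ be the average of $L_{S,x}\one_{\mathcal E}$. Then $\E_0\tilde L=P_1(\mathcal E)\to1$. If also $\E_0\tilde L^2\le1+o(1)$, then $\E_0|L-1|\to0$, as required.

Take independent copies $(S,x)$ and $(S',x')$. Let $\mathcal E_I\supset\mathcal E$ be the event that $\mathcal W$ holds and that (a) and (b) hold within $I$. Under $P_0$, the likelihood factors of pairs not contained in $I$ are conditionally independent with mean one. Therefore
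\[
\E_0\tilde L^2\le\E_0\big[\one_{\mathcal E_I}L_{S,x}L_{S',x'}\big]=\E_0\big[\one_{\mathcal E_I}L_{I,x}L_{I,x'}\big].
\]
The factor $L_{I,x'}$ changes the law of $G[I]$ into that of the geometric graph with positions $x'$, which does not depend on $x$. Let $F$ be its set of light edges. On $\mathcal E_I$ we have $F\in\mathcal F$, and by (b) and \eqref{eq:ell},
\[
L_{I,x}\le e^{\chi h+2Q}\prod_{ij\in F}\frac{g_{ij}(x_i-x_j)}{q_{ij}} .
\]
The average of the last product over $x$ is $\pi(F)/q(F)$. Each value of $F$ occurs with probability at most $\pi(F)$. So $\E_0\tilde L^2$ is at most the left side of \eqref{eq:second}.
\end{proof}

Below, $X$ denotes the total weight of the light vertices in $I$.

\subsection{The lower bound for $\tau\ge7/3$}
\begin{proof}[Proof of Theorem~\ref{thm:detect}(ii)]
Put $\kappa=k/n^{2/3}\to0$, $v=\sqrt n$, $\chi=0$ and $m=\lfloor\log n\rfloor$. Let $\mathcal F$ consist of the graphs with at most $m$ triangles and no longer cycle. Let $\mathcal W$ be the event that
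\[
S\text{ has no hubs},\qquad\sum_{i\in S}w_i\le2\mu k,\qquad\sum_{i\in S}w_i^2\le\sqrt\kappa\,n .
\]
It holds w.h.p., because $kv^{1-\tau}\le\kappa$ and $kM_2(v)\le Ckv^{2/3}=C\kappa n$.

\medskip\noindent\textbf{Part A: cycles.}
We count cycles of $H$ with all weights at most $v$. Bounding the probability of a triangle by that of the two edges at its lightest vertex, the expected number of triangles is at most
\[
C\frac{k^3}{n^2}\int_1^vu^{2-\tau}\,\E[W;W>u]^2\,\dd u\le C\kappa^3\log n=o(m).
\]
For $L\ge4$ we have $M_{2-2/L}(v)\le Cv^{2/3-2/L}$, uniformly in $L$. By Lemma~\ref{lem:basic}(iii), the expected number of $L$-cycles is at most $k^L(C/n)^{L-1}M_{2-2/L}(v)^L\le(C\kappa)^L$. These bounds sum to $o(1)$, so $P_1(\mathcal E)\to1$.

\medskip\noindent\textbf{Part B: second moment.}
Work on $\mathcal W$. The blocks of a graph in $\mathcal F$ are edges and triangles, and $\pi^2/q$ is multiplicative over blocks by Lemma~\ref{lem:basic}(ii). An edge $e$ contributes at most $Cq_e$. A triangle with weights $w_1\ge w_2\ge w_3$ contributes at most
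\[
C\frac{q_{13}q_{23}}{q_{12}}\le\frac{Cw_3^2}n\le\frac{C(w_1w_2w_3)^{2/3}}n .
\]
Put $a_i=w_i^{2/3}n^{-1/3}\le1$ and $Y=\sum_{i\in I}a_i$. Since $Q\le X^2/n$, the variable in \eqref{eq:second} is at most
\[
e^{CX^2/n}\,\Phi,\qquad\text{where }\Phi=\sum_{j=0}^m\frac{(CY^3)^j}{j!}.
\]
Fix $S$ and weights satisfying $\mathcal W$, and take expectations over $S'$. By Cauchy--Schwarz, it suffices to show that both factors have second moment $1+o(1)$, uniformly. For the first factor this follows from Lemma~\ref{lem:overlap}, since $(\E X)^2/n\le Ck^4/n^3\to0$ and $\sum_Sw_i^2=o(n)$.

For the second, we have $\E Y\le2\mu\kappa^2$ and
\[
\Var Y\le\eps\sum_Sa_i^2\le\eps n^{-1/2}\sum_Sw_i=O(n^{-1/6}).
\]
So outside an event of probability $O(n^{-1/12})$ we have $Y\le\E Y+n^{-1/24}=o(1)$, and then $\Phi=1+o(1)$. To handle that event, use $j!\le m^j$ for $j\le m$, which gives
\[
\Phi\le\sum_{j\ge0}\Big(\frac{(Cm^{2/3}Y)^j}{j!}\Big)^3\le\exp(3Cm^{2/3}Y).
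\]
Hence $\Phi^4\le e^{\theta Y}$ with $\theta=O((\log n)^{2/3})$. By Lemma~\ref{lem:overlap},
\[
\log\E\Phi^4\le\theta\,\E Y+\theta^2e^\theta\eps\sum_Sa_i^2=o(\log n).
\]
By Cauchy--Schwarz, the exceptional event contributes at most $n^{-1/24+o(1)}$ to $\E\Phi^2$. Lemma~\ref{lem:second} now applies.
\end{proof}

\subsection{The lower bound for $\tau<7/3$}
In this subsection $\tau<7/3$, $\lambda=O(\log n)$ and
\[
v=\sqrt n\,\exp\big(-(\log n)^{1/3}\big).
\]
Any fixed positive power of $v/\sqrt n$ decays faster than every power of $\log n$.

\begin{lemma}\label{lem:forest}
Under $H_1$, w.h.p.\ no cycle of $H$ contains a light vertex.
\end{lemma}
\begin{proof}
Put $u_1=\sqrt n(\log n)^{-2/(3-\tau)}$ and $u_2=\sqrt n\log n$. Then $\eps u_1^{3-\tau}\to0$. Also $ku_2^{1-\tau}\to0$, so w.h.p.\ no weight in $S$ exceeds $u_2$.

First consider $L$-cycles with a light vertex, at most one weight above $u_1$, and none above $u_2$. Put $s=2-2/L$. Since $\tau<7/3$, \eqref{eq:moments} gives $M_s(u)\le Cu^{3-\tau-2/L}$, uniformly in $L\ge3$. By Lemma~\ref{lem:basic}(iii), the expected number of these cycles is at most
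\[
Lk^L(C/n)^{L-1}M_s(v)M_s(u_2)M_s(u_1)^{L-2}\le L\,(C\eps u_1^{3-\tau})^L\,\frac n{u_1^2}\,\frac{u_2}{u_1}\Big(\frac v{u_1}\Big)^{7/3-\tau}.
\]
The sum over $L\ge3$ is $o(1)$.

Next, suppose that a cycle has a light vertex and at least two weights above $u_1$. Then it contains a path whose two ends have weight above $u_1$, whose $L\ge1$ inner vertices have weight at most $u_1$, and which has a light inner vertex. By Lemma~\ref{lem:basic}, the expected number of such paths is at most
\[
\frac{Ck^2\,\E[W;W>u_1]^2}{n}\cdot\eps M_2(v)\cdot\sum_{L\ge1}L\,(C\eps M_2(u_1))^{L-1}.
\]
The first factor is at most a power of $\log n$, the second is at most $C\lambda(v/\sqrt n)^{3-\tau}$, and the third is bounded. So this is also $o(1)$.
\end{proof}

\begin{lemma}\label{lem:dense}
Fix $\delta>0$. Under $H_1$, w.h.p.\ every set $J\subset S$ of hubs satisfies
\[
\sum_{ij\subset J}\ell_{ij}\le(\rho\lambda+3\delta\log n)|J|.
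\]
\end{lemma}
\begin{proof}
Condition on $S$. By Lemma~\ref{lem:phi} we can fix $y_0\in(0,1)$ such that $6\lambda\varphi(y)\le\delta\log n$ for all $y\le y_0$. Put $S_0=\{i\in S:y_i\ge y_0\}$ and $J_0=J\cap S_0$. W.h.p.\ $|S_0|\le C\log n$.

\medskip\noindent\textbf{Part A: pairs not contained in $J_0$.}
For a hub $i$ with $y_i<y_0$, let
\[
T_i=\sum_{j\in S\setminus\{i\}:\,y_j\ge y_i}\big(G_{ij}\log(1/q_{ij})+2q_{ij}\big).
\]
Given $z_i$, this is a sum of independent variables in $[0,B]$, where $B=C(\log n)^{1/3}$. Its mean is at most $\lambda\varphi(y_i)$. The Chernoff bound gives
\[
\PP(T_i\ge\delta\log n\mid z_i)\le2^{-\delta\log n/B}\le\exp\big(-c(\log n)^{2/3}\big).
\]
The expected number of hubs in $S$ is at most $\exp(C(\log n)^{1/3})$, so w.h.p.\ all these $T_i$ are at most $\delta\log n$. Charge each pair to its lighter endpoint. By \eqref{eq:ell}, the pairs of $J$ not contained in $J_0$ contribute at most $\delta|J|\log n$.

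\medskip\noindent\textbf{Part B: fluctuations.}
Condition on the points $z_i$, with $|S_0|\le C\log n$. The variables $\ell_{ij}$ with $ij\subset S_0$ are independent, bounded above by a constant, and satisfy $\E e^{-\ell_{ij}}\le1$. So they are uniformly sub-exponential. For a fixed $J_0$ of size $s\le C\log n$, Bernstein's inequality gives
\[
\PP\Big(\sum_{ij\subset J_0}\big(\ell_{ij}-D(z_i,z_j)\big)\ge\delta s\log n\Big)\le e^{-c\min(\log^2n,\;s\log n)}\le e^{-c's\log n}.
\]
There are at most $(C\log n)^s$ such sets. So w.h.p.\ this event occurs for no nonempty $J_0$.

\medskip\noindent\textbf{Part C: means.}
It remains to show that w.h.p., for all $J_0\subset S_0$,
\begin{equation}\label{eq:means}
\sum_{ij\subset J_0}D(z_i,z_j)\le(\rho\lambda+\delta\log n)|J_0|.
\end{equation}
On $\{y,y'\ge y_0\}$, the function $D$ is bounded by a constant $D_0$. So \eqref{eq:means} holds when $|J_0|\le(\delta/D_0)\log n$.

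On the same set, $D$ is continuous almost everywhere and vanishes when $\max(y,y')\ge\mu/y_0$. Fix $\delta'>0$. By Riemann integrability, there are a finite partition $(B_p)$ of $\{y\ge y_0\}$ and a bounded function $D^+\ge D$, constant on each $B_p\times B_{p'}$, with $\iint(D^+-D)\,\dd\nu\,\dd\nu\le\delta'$. By Chebyshev's inequality, w.h.p.\ each $B_p$ contains at most $\lambda\nu(B_p)+(\log n)^{3/4}$ points. Suppose that $J_0$ has $n_p$ points in $B_p$. Since $\nu$ has no atoms, we can choose $A\subset\{y\ge y_0\}$ with $\lambda\nu(A\cap B_p)=\min(n_p,\lambda\nu(B_p))$ for every $p$. Then $\lambda\nu(A)\le|J_0|$, and by the definition of $\rho$,
\[
\sum_{ij\subset J_0}D(z_i,z_j)\le\frac{\lambda^2}2\iint_{A\times A}D^+\,\dd\nu\,\dd\nu+o(\log^2n)\le\rho\lambda|J_0|+\delta'\lambda^2+o(\log^2n),
\]
uniformly in $J_0$. For small enough $\delta'$, this proves \eqref{eq:means} when $|J_0|>(\delta/D_0)\log n$.
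\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:detect}(i)]
Here $\rho\lambda\le(1-\eta)\beta\log n$. Let $\mathcal F$ be the class of forests, and put $\chi=(1-\eta/2)\beta\log n$. Let $\mathcal W$ be the event that
\[
\sum_{i\in S}w_i\le2\mu k,\qquad\sum_{i\in S}w_i^2\le n\log^2n,\qquad\sum_{i\in S\text{ light}}w_i^2\le\frac n{\log^3n}.
\]
W.h.p.\ no weight in $S$ exceeds $\sqrt n\log n$. Also $kM_2(\sqrt n\log n)=o(n\log^2n)$ and $kM_2(v)=o(n/\log^3n)$. So $\mathcal W$ holds w.h.p., and Lemmas~\ref{lem:forest} and~\ref{lem:dense} give $P_1(\mathcal E)\to1$.

By Lemma~\ref{lem:basic}, the sum over forests in \eqref{eq:second} is at most $\prod_e(1+Cq_e)\le e^{CQ}$. On $\mathcal W$, applying $a\le1+a^2$ to each term of the sum below,
\[
CQ\le\frac{CX^2}n+\sum_{\text{hubs }i\in I}\frac{CXw_i}n\le h+sX^2,\qquad\text{where } s=\frac{C'\log^2n}n .
\]
Fix $S$ and weights satisfying $\mathcal W$. The variables $h$ and $X$ are nondecreasing functions of disjoint sets of the indicators $\one\{i\in S'\}$. By negative association (Appendix~\ref{app}), the conditional expectation of the variable in \eqref{eq:second} is at most
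\[
\E e^{(\chi+1)h}\cdot\E e^{sX^2}.
\]
On $\mathcal W$, the set $S$ has at most $n\log^2n/v^2=n^{o(1)}$ hubs. Moreover, $\eps e^\chi=\lambda n^{-\eta\beta/2}$. By Lemma~\ref{lem:overlap}, the first factor is at most $\exp(n^{-\eta\beta/2+o(1)})\to1$. The second factor tends to $1$ by the same lemma, because $s(\E X)^2\le Csk^4/n^2\to0$ and $sn/\log^3n\to0$. Lemma~\ref{lem:second} completes the proof.
\end{proof}

\section{Identification: proofs}\label{sec:identify}
A community vertex of weight $w\ll t_*$ can have many community neighbors, and $H$ can have many cycles elsewhere. We therefore need a local argument. We first make the edges at one vertex independent of the positions, and then independent of the membership of the other vertices.

Put $U=c_0\eps^{-1/(3-\tau)}$, where $c_0\in(0,1)$ is a small constant. By \eqref{eq:moments}, we can make $\eps M_2(U)\le Cc_0^{3-\tau}$ smaller than any given constant by choosing $c_0$. For large $n$ we have $t_*\le\min(\eps^{-2},\eps^{-1/(3-\tau)})$, and
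\begin{equation}\label{eq:U}
\eps\,\E[W;W>U]+\eps^2\int_1^Uu^{4-2\tau}\,\dd u+\eps^2M_{3/2}(U)\le\frac{C(c_0)}{t_*}.
\end{equation}
Indeed, the first term has order $\eps^{1/(3-\tau)}$. The other two are $O(\eps^2)$ for $\tau>5/2$ and $O(\eps^2\log(1/\eps))$ for $\tau=5/2$. For $\tau<5/2$ they are $O(\eps^2U^{5-2\tau})=O(\eps^{1/(3-\tau)})$.

\subsection{A reflection inequality}
Fix a finite vertex set with given weights. Let the positions $x_i$ and a further point $o$ be uniform on $\T^d$, and let the variables $\zeta_{ij}$ be uniform on $(0,1)$, all independent. Define the geometric graph $H$ and a larger graph $\hat H$ by
\[
ij\in H\iff\zeta_{ij}\le g_{ij}(x_i-x_j),\qquad
ij\in\hat H\iff\zeta_{ij}\le\max\{g_{ij}(x_i-x_j),\,g_{ij}(x_i+x_j-o)\}.
\]
To \emph{resample} a pair $e$ is to replace its edge indicator by an independent Bernoulli variable with mean $\bar g_e$.

\begin{lemma}\label{lem:reflect}
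Let $H'$ be obtained from $H$ by resampling all pairs in a fixed set $F$. Then
\[
\TV(H,H')\le2\sum_{e\in F}\PP(e\text{ lies on a cycle of }\hat H).
\]
\end{lemma}
\begin{proof}
Resampling is a Markov kernel, so it does not increase total variation distance. By the triangle inequality we may therefore assume that $F$ is a single pair $e=aj$. Let $H-e$ denote the graph with this pair ignored. The distance is then
\[
\E\big|\PP(e\in H\mid H-e)-\bar g_e\big|=2\max_f\E\big[f\cdot(\one\{e\in H\}-\bar g_e)\big],
\]
where $f$ ranges over the $\{0,1\}$-valued functions of $H-e$.

Fix $o$ and $\zeta$. To reflect a vertex $i$ is to replace $x_i$ by $o-x_i$. Since $g_{il}$ is even, reflecting both $i$ and $l$ preserves $g_{il}(x_i-x_l)$ and $g_{il}(x_i+x_l-o)$. Reflecting only one of them swaps these two numbers. So reflecting any set of vertices preserves $\hat H$.

Let $K$ be the component of $j$ in $\hat H-e$, and let $\Psi$ be the map that reflects all vertices of $K$. Each set $\{x:K=K_0\}$ is invariant under $\Psi$, and on it $\Psi$ is a fixed measure-preserving map. So $\Psi$ preserves the law of the positions. It also preserves $H-e$. Indeed, pairs on one side of $K$ keep their distance, and pairs other than $e$ that leave $K$ are absent from $\hat H$ both before and after.

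Let $\mathcal B=\{a\notin K\}$, which is invariant under $\Psi$. Neither $f$ nor $\mathcal B$ depends on $\zeta_e$. Hence
\[
\E\big[f\one_{\mathcal B}\one\{e\in H\}\big]=\E\big[f\one_{\mathcal B}\,g_e(x_a-x_j)\big]=\E\big[f\one_{\mathcal B}\,g_e(x_a+x_j-o)\big]\le\bar g_e\,\E f .
\]
In the last step we dropped $\one_{\mathcal B}$ and integrated over $o$, on which $f$ does not depend. Finally, if $e\in H$ and $\mathcal B$ fails, then $e$ lies on a cycle of $\hat H$.
\end{proof}

\begin{prop}\label{prop:row}
Consider the geometric graph on a vertex $a$ of weight $w$ and at most $k$ other vertices whose weights are independent copies of $W$. Resampling all pairs at $a$ changes the joint law of the weights and the graph by at most $Cw/t_*$ in total variation.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:reflect} conditionally on the weights. We must bound the expected number of $j$ such that $aj$ lies on a cycle of $\hat H$. Condition also on $o$, and integrate out one leaf at a time. This shows that a given path lies in $\hat H$ with probability at most $\prod_{il}2\bar g_{il}\le\prod_{il}(bw_iw_l/n)$, where the products are over its edges and $b$ is a constant. Choose $c_0$ so that $b\eps M_2(U)\le1/2$.

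Follow the cycle from $a$ through $j$. Either we meet a vertex other than $a$ of weight above $U$, or we return to $a$ without doing so. In the first case, stop at the first such vertex. The expected number of paths obtained in this way is at most
\[
\sum_{L\ge0}b\eps w\,\E[W;W>U]\,(b\eps M_2(U))^L\le2b\eps w\,\E[W;W>U].
\]
In the second case, let $u_1,\dots,u_L\le U$ be the weights of the other vertices of the cycle in order, where $L\ge2$. Delete the edge from $a$ to its heavier neighbor. The cycle then has probability at most
\[
(b/n)^L\,w\,\min(u_1,u_L)\,u_1u_L\prod_{1<i<L}u_i^2 .
\]
For independent copies $W,W'$ we have $\E[WW'\min(W,W');W,W'\le U]\le C\int_1^Uu^{4-2\tau}\dd u$. Summing over $L$, the expected number of these cycles is at most $C\eps^2w\int_1^Uu^{4-2\tau}\dd u$. Now use \eqref{eq:U}.
\end{proof}

\subsection{The membership of one vertex: proof of Theorem~\ref{thm:vertex}}
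We use induction over a larger family of models. Let $m\le n$ and $0\le s\le\eps m$ be integers. Let $Z$ be a finite set of extra vertices, called \emph{probes}, with fixed weights of sum $\Lambda$. The model $\mathcal M(m,s,Z)$ is defined as follows.
\begin{itemize}
\item There are $m$ ordinary vertices whose weights are independent copies of $W$. A uniform $s$-subset of them is the community. They are joined as under $H_1$, with the same $n$ in $q_{ij}$ and $g_{ij}$.
\item A probe $z$ is joined to an ordinary vertex $j$ with probability $\bar g_{zj}$ if $j$ is in the community, and with probability $q_{zj}$ otherwise. Given the weights and the community, these edges are independent of each other and of everything else. Probes are not joined to each other.
\end{itemize}
Add one more ordinary vertex $a$, of fixed weight $w$. Let $P^+(m,s,Z,w)$ be the law of the weights and edges when $a$ is an additional member of the community. Let $P^-(m,s,Z,w)$ be this law when $a$ is a non-member. Write $\Delta(m,s,Z,w)$ for their total variation distance, and put $T=\min(t_*,\sqrt n)$.

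These laws also make sense for $s>\eps m$. For $1\le s\le\min(m,k)$,
\begin{equation}\label{eq:addone}
\TV\big(P^-(m,s-1,Z,w),\,P^-(m,s,Z,w)\big)\le C(\eps+\Lambda/n).
\end{equation}
To see this, add a uniformly chosen non-member, other than $a$, to the community of size $s-1$. Its weight has mean $\mu$. Only its pairs with members and with probes are affected, and in either model the expected number of edges among these pairs is at most $C(\eps+\Lambda/n)$.

\begin{prop}\label{prop:induction}
There are constants $K_1,K_2$ such that, for large $n$ and all $m\le n$, $s\le\eps m$, $Z$ and $w\ge1$,
\[
\Delta(m,s,Z,w)\le K_1\eps\sqrt w+K_2\,w\Big(\frac1T+\frac\Lambda n\Big).
\]
\end{prop}
\begin{proof}
We use induction on $m$. We take $K_2\ge1$, so we may assume that $w\le T$. Then $w/n\le1/T$. We transform $P^+$ into $P^-$ in three parts. Constants denoted by $C$ do not depend on $K_2$.

\medskip\noindent\textbf{Part A: removing the geometry.}
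Under both laws, the edges between $a$ and $Z$ are independent of the rest, and their expected number is at most $Cw\Lambda/n$. We discard them at this cost, which settles the case $m=0$. Next, under $P^+$, resample the pairs between $a$ and the community. Given the community and the weights, the geometric edges are independent of all other edges. So this costs at most $Cw/t_*$, by Proposition~\ref{prop:row}. The vertex $a$ has become a probe, and the resulting law is $\mathcal M(m,s,Z')$ with $Z'=Z\cup\{a\}$.

\medskip\noindent\textbf{Part B: removing the memberships.}
Put $\eps'=s/m\le\eps$. For each ordinary $j$, replace $G_{aj}$ by a Bernoulli variable with mean
\[
p_j=q_{aj}+\eps'(\bar g_{aj}-q_{aj}),
\]
independent of everything else given the weights. This changes nothing if $s=0$, so let $s\ge1$. As in Lemma~\ref{lem:reflect}, the total cost is at most the sum of the costs of the single replacements, each made in $\mathcal M(m,s,Z')$.

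Let $\mathcal O_j$ consist of all weights and all edge indicators except $G_{aj}$. Let $\sigma_j$ be the indicator that $j$ is a member. Then
\[
\PP(G_{aj}=1\mid\mathcal O_j)=q_{aj}+(\bar g_{aj}-q_{aj})\,\E[\sigma_j\mid\mathcal O_j],
\]
so replacing $G_{aj}$ costs at most
\[
\frac{Cw}n\,\E\Big[w_j\,\big|\E[\sigma_j\mid\mathcal O_j]-\eps'\big|\Big].
\]
By Bayes' rule, given $w_j=u$, the mean of $|\E[\sigma_j\mid\mathcal O_j]-\eps'|$ is $2\eps'(1-\eps')\,\delta(u)$. Here $\delta(u)\le1$ is the total variation distance between the laws of $\mathcal O_j$ given $\sigma_j=1$ and given $\sigma_j=0$. These laws are marginals of $P^+(m-1,s-1,Z',u)$ and $P^-(m-1,s,Z',u)$. Since $s-1\le\eps(m-1)$, the induction hypothesis and \eqref{eq:addone} give
\[
\delta(u)\le(K_1+C)\,\eps\sqrt u+(K_2+C)\,u\Big(\frac2T+\frac\Lambda n\Big).
\]
We use this bound for $u\le U$, and $\delta(u)\le1$ for $u>U$. Summing over $j$, Part B costs at most
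\[
C\eps w\Big\{\E[W;W>U]+(K_1+C)\,\eps M_{3/2}(U)+(K_2+C)\,M_2(U)\Big(\frac2T+\frac\Lambda n\Big)\Big\}.
\]
The constants $C$ in this display do not depend on $c_0$. Choose $c_0$ so that $C\eps M_2(U)\le1/4$. By \eqref{eq:U}, the cost is then at most
\[
\big(C'(K_1+1)+K_2/2\big)\,w\Big(\frac1T+\frac\Lambda n\Big),
\]
where $C'$ depends on neither $K_1$ nor $K_2$.

\medskip\noindent\textbf{Part C: removing the excess degree.}
Given the weights, the edges at $a$ are now independent with means $p_j$, and independent of the other edges. The same holds under $P^-$, with means $q_{aj}$, and the other edges have the same law in both cases. By Lemma~\ref{lem:basic}(i), the Kullback--Leibler divergence between the two laws is at most
\[
\E\sum_{j:\,q_{aj}<1}\frac{(p_j-q_{aj})^2}{q_{aj}(1-q_{aj})}\le C\eps^2\,\E\sum_jq_{aj}\le C\eps^2w .
\]
By Pinsker's inequality, Part C costs at most $K_1\eps\sqrt w$ for a constant $K_1$ depending only on the model. With this $K_1$, the three costs add up to at most the claimed bound once $K_2$ is large enough.
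\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
We have $P_w^+=P^+(n-1,k-1,\emptyset,w)$ and $P_w^-=P^-(n-1,k,\emptyset,w)$. By Proposition~\ref{prop:induction} and \eqref{eq:addone}, their distance is at most $C(\eps\sqrt w+w/t_*+w/\sqrt n)$. The claim follows, because $\eps^2\le1/t_*$ and we may assume that $w\le t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}(i)]
From $t\ll t_*$ we get $t^{3-\tau}\ll n/k$, and $N_t\to\infty$ means $t^{\tau-1}\ll k$. Multiplying these gives $t\ll\sqrt n$.

Let $p_a^+$ be the probability that $a\in\hat S$, given $w_a\ge t$ and $a\in S$. Define $p_a^-$ in the same way with $a\notin S$. Given $w_a\ge t$, the weight $w_a$ has the law of $tW$. By Theorem~\ref{thm:vertex} and dominated convergence, $p_a^+\le p_a^-+o(1)$, uniformly in $a$ and in the estimator. Since $\eps\le1/2$ for large $n$,
\[
\E|\hat S^t\triangle S^t|=t^{1-\tau}\sum_a\big(\eps(1-p_a^+)+(1-\eps)p_a^-\big)\ge(1-o(1))N_t .
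\]
Similarly, $\E|\hat S^t\cap S|=t^{1-\tau}\eps\sum_ap_a^+\le\frac{\eps}{1-\eps}\,\E|\hat S^t|+o(N_t)$, which gives the second claim.
\end{proof}

\subsection{A local clique estimator: proof of Theorem~\ref{thm:identify}(ii)}
Put $\bar w=k^{1/(\tau-1)}=\sqrt n\,\lambda^{1/(\tau-1)}$, so that $t_*\ll t\ll\bar w$. Define a set $\mathcal U$ of weight scales by
\[
\mathcal U=\begin{cases}\{t_*\},&\tau<5/2,\\ \{2^i:i\ge0,\ 2^i\le\eps^{-\eta}\},&\tau=5/2,\\ \{1\},&\tau>5/2.\end{cases}
\]
When $\tau=5/2$ we have $\eta<1/4$, since $k=o(n)$. There is a constant $\xi\in(0,1)$ such that, for large $n$ and all $u\in\mathcal U$,
\begin{equation}\label{eq:xi}
\bar wu/n\le n^{-\xi}\quad\text{if }\tau<5/2,\qquad\bar wu/n\le\eps^2n^{-\xi}\quad\text{if }\tau\ge5/2 .
\end{equation}
To check this, write $\vartheta=1/(\tau-1)$. For $\tau<5/2$ we have $\bar wt_*/n=\lambda^{\vartheta-1/(3-\tau)}$, where the exponent is negative and $\lambda\ge n^\eta$. For $\tau\ge5/2$ we use
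\[
\bar w/(\eps^2n)=\lambda^{\vartheta-2}\,n^{5/2-\tau}.
\]
At $\tau=5/2$ this is at most $n^{-4\eta/3}$, while $u\le n^\eta$. For $\tau>5/2$, the inequality $t_*\le\bar w$ reads $\lambda^{2+\vartheta}\ge n^{5/2-\tau}$. So the last display is at most $n^{-2\vartheta(\tau-5/2)/(2+\vartheta)}$.

Let $r=2$ if $\tau\ge5/2$, and $r=1+\lceil6/\xi\rceil$ otherwise. In all three cases, for large $n$,
\begin{equation}\label{eq:scales}
u\le t_*\ \text{ and }\ \eps u^{3-\tau}\le1\ \text{ for }u\in\mathcal U,\qquad\sum_{u\in\mathcal U}\frac{(\eps u^{3-\tau})^r}u\ge\frac c{t_*}.
\end{equation}
An $r$-set $B\not\ni a$ is a \emph{witness} for $a$ if $B\cup\{a\}$ is a clique and, for some $u\in\mathcal U$, all weights in $B$ lie in $[u,2u)$. Let $N(a)$ be the size of a greedily chosen maximal family of disjoint witnesses. It can be computed in polynomial time, and it is at least $1/r$ times the size of any family of disjoint witnesses. For a small constant $c_1$, define
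\[
\hat S=\{a:\ t\le w_a\le\bar w,\ N(a)\ge c_1w_a/t_*\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:identify}(ii)]
Condition on $S$ and on $w_a=w\in[t,\bar w]$.

\medskip\noindent\textbf{Part A: members.}
Let $a\in S$, and condition on $x_a$. For $u\in\mathcal U$, every member of weight at least $u$ within distance $(wu/(\mu n))^{1/d}$ of $x_a$ is adjacent to $a$. This radius is $o(1)$ by \eqref{eq:xi}. Since $u\le w$, the ball of this radius contains at least $w/u$ disjoint cubes of volume $u^2/(\mu n)$. This gives a family of $u$-cells for each $u\in\mathcal U$, and all these cells are disjoint. Each cell that holds at least $r$ members supplies a witness. By Lemma~\ref{lem:cells} and \eqref{eq:scales}, the number of such cells has mean at least $cw/t_*$ and variance at most its mean. With $c_1=c/(2r)$, Chebyshev's inequality gives $\PP(a\notin\hat S)\le Ct_*/t$.

\medskip\noindent\textbf{Part B: non-members.}
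Let $a\notin S$. We claim that the expected number $E$ of witnesses for $a$ is at most $Cn^{-\xi}w/t_*$. If $\tau\ge5/2$, then Lemma~\ref{lem:basic}(i) and \eqref{eq:xi} give
\[
E\le C\sum_{u\in\mathcal U}(nu^{1-\tau})^2\Big(\frac{wu}n\Big)^2\frac{u^2}n\le\frac{Cw^2\max\mathcal U}n\le Cn^{-\xi}\eps^2w\le\frac{Cn^{-\xi}w}{t_*}.
\]
If $\tau<5/2$, then $u=t_*$ and $ku^{1-\tau}=n/u^2$. Bounding the probability of a clique by that of a spanning tree, the expected number of $j$-cliques in $S$ with weights in $[u,2u)$ is at most $C(n/u^2)^j(u^2/n)^{j-1}=Cn/u^2$, for $1\le j\le r$. So the witnesses inside $S$ contribute at most
\[
\frac{Cn}{u^2}\Big(\frac{wu}n\Big)^r=C\,\frac wu\Big(\frac{wu}n\Big)^{r-1}\le\frac{Cn^{-\xi}w}{t_*}.
\]
A witness with $i\ge1$ non-members contains at least $i(r-1)/2$ non-geometric edges. Each has probability at most $Cu^2/n\le Cn^{-\xi}$. These witnesses contribute at most $Cn^{1+i}n^{-\xi i(r-1)/2}\le C/n$. This proves the claim.

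Since $a$ has no position, the events that disjoint sets are witnesses are independent. Hence, with $m=\lceil c_1w/t_*\rceil\to\infty$,
\[
\PP(a\in\hat S)\le E^m/m!\le(eE/m)^m\le(Cn^{-\xi})^m\le n^{-2}
\]
for large $n$. In particular, $\hat S\subset S$ w.h.p.

\medskip
The expected number of members of weight above $\bar w$ is $1$. Altogether,
\[
\E|\hat S^t\triangle S^t|\le1+CN_t\,t_*/t+1/n=o(N_t).\qedhere
\]
\end{proof}

\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}\label{lem:basic}
Condition on the weights, and put $C_1=2^d(1+(\gamma-1)^{-1})$.
\begin{enumerate}[(i)]
\item We have $q_{ij}\le\bar g_{ij}\le C_1q_{ij}$. If $q_{ij}\ge1/2$, then $g_{ij}\equiv1$. Consequently $(\bar g_{ij}-q_{ij})^2\le Cq_{ij}^2(1-q_{ij})$.
\item The probability $\pi(F)$ is the product of $\pi$ over the blocks of $F$. In particular, $\pi(F)=\prod_{e\in F}\bar g_e$ if $F$ is a forest.
\item If $F$ is a cycle of length $L$, then $\pi(F)\le(C_1/(\mu n))^{L-1}\prod_iw_i^{2-2/L}$, where the product is over its vertices.
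\end{enumerate}
\end{lemma}
\begin{proof}
The marginal in (i) and the case of paths in (ii) are as in the appendices of \cite{BMS}.

(i) For uniform $x$, the variable $(2\|x\|)^d$ is uniform on $[0,1]$. So $\bar g_{ij}=\int_0^1\min(p/s,1)^\gamma\,\dd s$ with $p=2^dw_iw_j/(\mu n)$. This lies between $\min(p,1)$ and $\min\{(1+(\gamma-1)^{-1})p,1\}$. The second claim holds because $\|x\|^d\le1/2$. The third follows by treating $q_{ij}<1/2$ and $q_{ij}\ge1/2$ separately.

(ii) Take a block that meets the rest of $F$ in at most one vertex, and integrate over the positions of its other vertices. By translation invariance, the result does not depend on the position of the shared vertex. Remove the block and repeat.

(iii) Delete the edge with the largest product $w_iw_j$, which is at least $\prod_iw_i^{2/L}$. Then apply (i) and (ii).
\end{proof}

We use the following result of Joag-Dev and Proschan \cite{JP}. Multinomial counts are negatively associated, and so are the indicators of a uniform random subset of fixed size. That is, nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. Consequently, for nonnegative functions of disjoint sets of coordinates, all nondecreasing or all nonincreasing, the mean of the product is at most the product of the means.

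For $1\le u\le\sqrt n$, a \emph{$u$-cell} is a set $B\times[u,2u)$, where $B\subset\T^d$ is a cube of volume $u^2/(\mu n)$. It \emph{holds} a member $i$ if it contains $(x_i,w_i)$. By \eqref{eq:g}, the members held by one cell form a clique.

\begin{lemma}\label{lem:cells}
Fix $r\ge1$. Take disjoint cells, of scales $u_1,u_2,\dots$, with $\eps u_l^{3-\tau}\le1$ for all $l$. Let $N$ be the number of these cells that hold at least $r$ out of $k-1$ given members. Then, for large $n$,
\[
\E N\ge c\sum_l(\eps u_l^{3-\tau})^r,\qquad\Var N\le\E N .
\]
\end{lemma}
\begin{proof}
The number of these members held by a $u$-cell is binomial, with mean between $c\eps u^{3-\tau}$ and $1$. So it equals $r$ with probability at least $c(\eps u^{3-\tau})^r$. The variance bound follows from negative association.
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $S'$ be a uniform $k$-subset of $[n]$. For numbers $a_i\ge0$, put $X=\sum_{i\in S'}a_i$ and $\sigma^2=\sum_ia_i^2$. Then $\Var X\le\eps\sigma^2$. Moreover, for $\theta,s\ge0$ with $s\sigma^2<1$,
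\[
\E e^{\theta X}\le\exp\Big(\eps\sum_i(e^{\theta a_i}-1)\Big),\qquad\E e^{sX^2}\le\frac{e^{2s(\E X)^2}}{\sqrt{1-s\sigma^2}} .
\]
\end{lemma}
\begin{proof}
By negative association, the variance and the moment generating function of $X$ are at most those for independent indicators of mean $\eps$. This gives the first two bounds. With Hoeffding's lemma, it also gives $\E e^{\theta(X-\E X)}\le e^{\theta^2\sigma^2/8}$ for all real $\theta$. For an independent standard normal variable $N$,
\[
\E e^{2s(X-\E X)^2}=\E e^{2\sqrt s\,N(X-\E X)}\le\E e^{s\sigma^2N^2/2}=(1-s\sigma^2)^{-1/2}.
\]
Now use $X^2\le2(\E X)^2+2(X-\E X)^2$.
\end{proof}

\end{document}
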